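# Variable Selection with Wide Bayesian Neural Networks: Bernstein–von Mises Phenomenon at Minimal Smoothness and Coverage at Zero Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2019) stated a Bernstein–von Mises (BvM) theorem for the squared-gradient importance of an input under a deep Bayesian ReLU network. It assumes that the truth is a network, that the posterior contracts, and that the width $K$ is $o(\sqrt n)$. Its limit is degenerate for irrelevant inputs. We prove a BvM theorem for nonparametric truths, with no assumption on the posterior, for Gaussian networks of any fixed depth and any width $K\ge n^3$. (1) With $P\ge3$ inputs, a single prior gives the theorem uniformly over Hölder balls of every smoothness $s>\max(2+P/4,\,P/2-1)$. For $P\le12$, no method can lower this threshold. (2) Marginal and simultaneous credible intervals are uniformly valid, including at zero importance. We also show that the earlier statement is false for fully Bayesian networks of some widths $o(\sqrt n)$, and that its width condition can be relaxed to $o(n)$ when the hidden layers are frozen.

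## 1 Introduction

A common way to select variables in nonlinear regression is to ask whether the mean squared partial derivative in each input is zero. A Bayesian neural network (BNN) supplies a posterior for these quantities, and an input can be selected when its credible interval excludes zero. Two difficulties stand in the way of a guarantee for this rule. First, differentiation amplifies estimation error, so accurate prediction need not give accurate importance. Second, the first-order variance vanishes at an irrelevant input, so a root-$n$ normal limit says nothing about false selections.

Liu [1, Theorems 2 and 3] proposed this rule. He stated that the re-centered posterior of the importance of input $p$ has the limit $N(0,4\|H_pf_0\|_n^2)$ at scale $n^{-1/2}$, where $H_p$ is differentiation followed by its adjoint. Truths outside the network class were left as an open problem. We establish the limit for such truths and resolve both difficulties for wide networks.

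**Summary of Contributions.** We study the exact posterior over all weights of a fully connected ReLU network.

1. *Learning accuracy.* The re-centered importance contracts uniformly over a Hölder ball. With a suitable prior scale, the rate is $n^{-1/2}$ or within an arbitrarily slowly growing factor of the minimax lower bound (Theorem 1, Proposition 1).
2. *Uncertainty quantification.* The posterior is asymptotically normal at every truth in the ball, including those with zero importance. Credible sets have at least nominal coverage, and we identify which admissible prior scales give the root-$n$ limit (Theorems 2 and 3). The smoothness required is the least possible for $3\le P\le12$ (Corollary 1). With a prior on input subsets, $\log P=o(n)$ is allowed (Proposition 2).
3. *Width.* For frozen hidden layers, $K=o(n)$ suffices (Proposition 3). For random hidden layers, $K=o(\sqrt n)$ does not (Proposition 4).

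The widths in Theorems 1–3 are disjoint from those in [1]. Proposition 4 shows that no correct theorem can contain the statement of [1] in full.

**Related Work.** Wang and Ročková [2] proved BvM theorems under sparse deep networks for the average and the squared norm of the regression function. Neither involves a derivative. Deng et al. [3] treated gradient importance for a fixed feature map, assuming that differentiation is a bounded operator of rank $o(\sqrt n)$. Ohn [4] constructed adaptive credible balls for the function itself. Williamson et al. [5] handle zero importance, for a different measure, by sample splitting.

Several ideas below come from earlier work. Castillo and Rousseau [6] found that, for $\int f^2$ in white noise at low smoothness, the posterior must be shifted by twice the usual trace. Our re-centering is the analogue of that shift. The smoothness threshold and the lower-bound construction go back to Bickel and Ritov [7]. Conservative coverage under undersmoothing appears in [8], and the random-design remainder that produces the term $P/2-1$ is familiar from series estimation [9]. Gaussian limits of wide networks and their posteriors are known for a fixed data set [10–12]. Here we need that comparison for growing $n$, for derivatives, and at a precision finer than $n^{-1/2}$.

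## 2 Background

**Nonparametric Regression.** We observe $y_i=f_0(x_i)+e_i$ for $i\le n$. The $x_i$ are i.i.d. with density $\rho$ on $\mathcal X=[0,1]^P$, and the $e_i$ are independent $N(0,1)$ variables, independent of the design. Write $\|g\|^2=\int g^2\rho$. For a vector $u$, write $|u|$ for the Euclidean norm and $\|u\|_n^2=|u|^2/n$. Functions are identified with their vectors of design values where needed. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

**Measure of Variable Importance.** For a weight $\omega\ge0$ on $[0,1]$, define
$$\psi_p(f)=\frac1n\sum_{i=1}^n\omega(x_{ip})\,|\partial_pf(x_i)|^2,\qquad \Psi_p(f)=\int\omega(x_p)\,|\partial_pf|^2\rho .$$
The measure of [1] is the case $\omega\equiv1$. Put $H_pf=-\rho^{-1}\partial_p\big(\omega(x_p)\rho\,\partial_pf\big)$.

Let $\mathcal F^s$ be the set of functions with Hölder norm $\|f\|_{C^s}\le B$ such that $\omega(x_p)\partial_pf=0$ on the faces $x_p\in\{0,1\}$ for every $p$. The boundary condition is automatic if $\omega(0)=\omega(1)=0$. For $f_0\in\mathcal F^s$ with $s>2$, integration by parts gives
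$$\langle\omega\,\partial_pf_0,\partial_pg\rangle=\langle H_pf_0,g\rangle\qquad(g\in C^1).\tag{1}$$
Without the condition, the derivative of $\Psi_p$ contains a boundary term that is unbounded on $L^2$.

**Model Space and Prior.** Fix a depth $L\ge1$. The network of width $K$ is
$$z^0(x)=(x,1),\qquad z^l(x)=\sqrt{2/K}\;\sigma\big(W_lz^{l-1}(x)\big),\qquad f=\beta^\top z^L,\tag{2}$$
where $\sigma$ is the ReLU and $\sigma'(0)=0$. The hidden weights $\mathcal W=(W_1,\dots,W_L)$ have independent $N(0,1)$ entries, and $\beta\sim N(0,\tau^2I)$ independently. We write $\Pi$ for the prior and $\Pi_n$ for the posterior of $(\mathcal W,\beta)$.

**Re-centering.** Let $\Phi$ have rows $z^L(x_i)^\top$. Let $\dot\Phi$ stack $P$ blocks, the $p$th having rows $\omega(x_{ip})^{1/2}\partial_pz^L(x_i)^\top$. Then $\psi_p(f)=\|(\dot\Phi\beta)_p\|_n^2$, where subscripts $p,q$ select blocks. With $\Gamma=(\Phi^\top\Phi+\tau^{-2}I)^{-1}$,
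$$\dot\Phi\beta\mid\mathcal W,\text{data}\ \sim\ N(A_{\mathcal W}y,\;Q_{\mathcal W}),\qquad A_{\mathcal W}=\dot\Phi\Gamma\Phi^\top,\quad Q_{\mathcal W}=\dot\Phi\Gamma\dot\Phi^\top.\tag{3}$$
Both the posterior spread and the noise in the posterior mean inflate $\psi_p$, so we subtract a term for each:
$$\psi_p^c(f)=\psi_p(f)-\eta_p,\qquad \eta_p=\frac1n\Big(\operatorname{tr}(Q_{\mathcal W})_{pp}+\|(A_{\mathcal W})_p\|_F^2\Big).\tag{4}$$
The correction is computed from the design and the sampled hidden weights. It does not use $\rho$.

Two sequences of laws satisfy $\mu_n\approx\nu_n$ if their bounded-Lipschitz distance tends to zero in probability. A statement is *uniform* if it holds along every sequence of truths in $\mathcal F^s$. We write $a_n\ll b_n$ for $a_n=o(b_n)$.

## 3 Learning Variable Importance for Nonparametric Truths

**Assumption 1 (Smoothness).** The dimension $P\ge3$ is fixed, and
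$$\max(P/4+3/2,\;P/2-1)<s<(P+3)/2 .$$
The functions $\rho$ and $\omega$ belong to $C^s$, with $\rho>0$ on $\mathcal X$ and $\omega\not\equiv0$.

Smoother truths are covered because Hölder classes are nested.

**Assumption 2 (Prior Scale and Model Size).** Define $J$ by $\tau^2=J^{P+3}/n$. Then
$$n^{2/(4s+P)}\ll J\le n^{1/(P+3)},\qquad K\gg n^2J^{P+4}\log n .$$

The number $J$ is the highest frequency that the posterior fits. The usual scale $\tau=1$ is allowed, and there is no upper bound on $K$. The second-order fluctuations of the importance have size
$$r_n=J^{(P+4)/2}/n .$$

### 3.1 Rate of Posterior Concentration

**Theorem 1 (Posterior Concentration for $\psi_p^c$).** Under Assumptions 1 and 2, for every $M_n\to\infty$,
$$\sup_{f_0\in\mathcal F^s}E_0\,\Pi_n\Big(\max_p|\psi_p^c(f)-\Psi_p(f_0)|>M_n(n^{-1/2}+r_n)\Big)\to0 .$$

The proof is in Appendix D. Taking $J$ near its lower limit brings $r_n$ within any slowly growing factor of
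$$r_n^*=n^{-4(s-1)/(4s+P)} .$$
The classical lower bound at this rate carries over to our setting.

**Proposition 1 (Lower Bound).** Let $s>\max(2,P/4)$, with $\rho$ and $\omega$ as in Assumption 1. There is $c>0$ such that, for large $n$, every test of $f_0=0$ against $\{f_0\in\mathcal F^s:\Psi_p(f_0)\ge cr_n^*\}$ has worst-case errors summing to at least $1/2$. No estimator of $\psi_p(f_0)$ or $\Psi_p(f_0)$ has error $o_P(r_n^*)$ uniformly.

All propositions are proved in Appendix E.

### 3.2 Uncertainty Quantification

Let $\mathcal C_p$ be the equal-tailed $(1-\alpha)$ credible interval for $\psi_p^c(f)$, and let $z_\alpha$ be the $1-\alpha/2$ quantile of $N(0,1)$. As in [1], the target is $\psi_p(f_0)$.

**Theorem 2 (Bernstein–von Mises for $\psi_p^c$).** Under Assumptions 1 and 2, there are an estimator $\hat\psi_p$ and a design-dependent scale $v_p=O_P(n^{-1/2}+r_n)$ such that the following hold uniformly over $\mathcal F^s$.

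(a) *Normality and coverage.* We have $\Pi_n\big((\psi_p^c(f)-\hat\psi_p)/v_p\in\cdot\,\big)\approx N(0,1)$ and
$$P_0\big(\psi_p(f_0)\in\mathcal C_p\big)\ge1-\alpha-o(1).$$

(b) *The root-$n$ limit.* If $J^{P+4}=o(n)$, then
$$\begin{aligned}&\Pi_n\big(\sqrt n\,(\psi_p^c(f)-\hat\psi_p)\in\cdot\,\big)\approx N\big(0,\,4\|H_pf_0\|^2\big),\\ &\hat\psi_p=\psi_p(f_0)+2\langle H_pf_0,e\rangle_n+o_P(n^{-1/2}).\end{aligned}\tag{5}$$
The coverage then tends to $1-\alpha$ whenever $\Psi_p(f_0)$ is bounded away from zero. If $J^{P+4}\ne o(n)$, the first line of (5) fails for every choice of estimator.

(c) *Zero and small importance.* If $\Psi_p(f_0)=0$, then $v_p\asymp r_n$ with probability tending to one, and
$$P_0(0\notin\mathcal C_p)\le P\big(|N(0,1)|>\sqrt3\,z_\alpha\big)+o(1).$$
If $\Psi_p(f_0)\gg r_n$, then $P_0\big(\mathcal C_p\subset(0,\infty)\big)\to1$.

The proof is in Appendix D. By (c), a 95% interval selects an irrelevant input with asymptotic probability below $0.001$. By Proposition 1, its detection threshold is optimal up to the factor $r_n/r_n^*$.

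By (a) and (b), the scale $\tau=1$ gives valid intervals, but the root-$n$ limit needs $\tau^2=o(n^{-1/(P+4)})$. The re-centering cannot be dropped: the proof shows that $\eta_p\gg n^{-1/3}\gg v_p$.

**Corollary 1 (Minimal Smoothness).** Let $P\ge3$, $J^{P+4}=n/\log^2n$ and $K\ge n^3$, with $\rho$ and $\omega$ as in Assumption 1. Then (5) holds uniformly over $\mathcal F^s$ for every
$$s>\max(2+P/4,\;P/2-1).$$
If $2<s\le2+P/4$, no estimator satisfies the second line of (5) uniformly. The threshold is therefore exact for $3\le P\le12$.

**Handling Multiple Comparisons.** Theorem 3 in Appendix A gives the joint version. It shows that selection by a simultaneous credible rectangle controls the family-wise error rate uniformly.

**Growing Dimension.** Now let $P=P_n$. Following the idea of input-selection priors [13], include each input independently with prior odds $P^{-1}e^{-n/\log n}$. Given the included set $\mathcal I$, put prior (2) on those inputs, with $J^{|\mathcal I|+4}=n/\log^2n$ and $K\ge n^3$.

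**Proposition 2 (Exponentially Many Inputs).** Let $\log P=o(n)$. Suppose that $f_0$ is fixed and depends on exactly the inputs in a fixed set $\mathcal I_0$ of size $d\ge3$. Suppose that these inputs have a fixed density, and that the conditions for (5) in Corollary 1 hold in dimension $d$. Suppose also that each $x_p$ with $p\in\mathcal I_0$ has conditional density at least $c>0$ given all other inputs. Then $\Pi_n(\mathcal I=\mathcal I_0)\to1$ in probability. Hence (5) holds for every $p\in\mathcal I_0$, and with posterior probability tending to one all other $\psi_p^c$ equal zero.

## 4 The Role of Width

The condition $K=o(\sqrt n)$ in [1, 3] makes a trace negligible. Once the correction (4) is used, only the fluctuation around the trace matters. The following elementary calculation shows this in the fixed-feature, bounded-operator setting of [3].

**Proposition 3 (Frozen Hidden Layers).** Fix the design and $\mathcal W$, with $\Phi$ of full column rank. Give $\beta$ a flat prior, and let $f_0=\beta_0^\top z^L$. Write $A_p=(A_{\mathcal W})_p$ and $\mathbf H=A_p^\top A_p$, and assume $\|\mathbf H\|+\|f_0\|_n=O(1)$. With $\hat\psi_p=\|A_py\|_n^2-\operatorname{tr}\mathbf H/n$,
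$$\Pi_n\big(\sqrt n(\psi_p^c-\hat\psi_p)\in\cdot\,\big)\approx N\big(0,\,4\|\mathbf Hf_0\|_n^2+6\operatorname{tr}(\mathbf H^2)/n\big),$$
$$P_0\big(\sqrt n(\hat\psi_p-\psi_p(f_0))\in\cdot\,\big)\approx N\big(0,\,4\|\mathbf Hf_0\|_n^2+2\operatorname{tr}(\mathbf H^2)/n\big).$$
The two laws agree asymptotically if and only if $\operatorname{tr}(\mathbf H^2)=o(n)$. This holds whenever $K=o(n)$.

When the hidden weights are random, differentiation need not be bounded on the features that the posterior selects.

**Proposition 4 (Failure below $\sqrt n$).** Let $P=1$, $\rho=\omega\equiv1$ and $f_0=0$. Let
$$f(x)=b_0+\sum_{k\le K}\beta_k\,\sigma(w_kx+b_k)$$
with independent $N(0,1)$ weights. The hidden weights $w_k,b_k$ may be truncated to $[-1,1]$. Suppose $n^{1/3}\ll K\ll n^{1/2}$. Then $\Pi_n(\|f\|_n^2\le CK\log n/n)\to1$ in probability for some $C$. However, for every center $c_n$ depending on the data and the hidden weights, and every $t_n=o(n^{-1/3})$,
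$$\Pi_n\big(|\psi_1(f)-c_n|\le t_n\big)\to0\quad\text{in probability.}$$

View the hidden biases as weights on a constant input. This example then meets the width, realizability and contraction hypotheses of Theorems 1 and 2 of [1], and violates both conclusions.

## 5 Discussion and Future Directions

For wide networks, the re-centered posterior gives valid variable selection when the truth is an arbitrary function in a Hölder ball. Its intervals are asymptotically exact for relevant inputs under a suitable prior scale, and conservative for irrelevant ones.

The width $n^3$ is sufficient, and we do not claim that it is necessary. At such widths the hidden layers stay close to their infinite-width kernel, so our proof does not address feature learning. We do not know whether the term $P/2-1$ is needed for $P>12$. The noise is Gaussian with known variance, as in [1], and Proposition 2 is not uniform in $f_0$.

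## Appendix A. The Multivariate BvM Theorem

Let $\mathcal R$ be the rectangle centered at the posterior medians of $\psi_1^c,\dots,\psi_P^c$, with sides proportional to their posterior interquartile ranges. Choose the smallest common factor that gives $\mathcal R$ posterior mass at least $1-\alpha$.

**Theorem 3 (Multivariate BvM for $\psi^c$).** Under Assumptions 1 and 2, the following hold uniformly over $\mathcal F^s$.

(a) The posterior law of $\big((\psi_p^c-\hat\psi_p)/v_p\big)_{p\le P}$ is $\approx N(0,\bar V)$ for a design-dependent correlation matrix $\bar V$, and $P_0(\psi(f_0)\in\mathcal R)\ge1-\alpha-o(1)$.

(b) Select input $p$ when the $p$th side of $\mathcal R$ lies in $(0,\infty)$. The probability of selecting any input with $\Psi_p(f_0)=0$ is at most $\alpha+o(1)$. Every input with $\Psi_p(f_0)\gg r_n$ is selected with probability tending to one.

(c) If $J^{P+4}=o(n)$, the posterior law of $\sqrt n(\psi^c-\hat\psi)$ is $\approx N(0,V_0)$, where $(V_0)_{pq}=4\langle H_pf_0,H_qf_0\rangle$. If also $\min_p\Psi_p(f_0)$ is bounded away from zero, the coverage of $\mathcal R$ tends to $1-\alpha$.

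## Appendix B. The Infinite-Width Model

Constants $c,C$ do not depend on $n$ or $f_0$. Put $a=(P+3)/2$, $\lambda=1/(n\tau^2)=J^{-2a}$ and $h_p=H_pf_0$. Since $s>2$, the functions $h_p$ are bounded in $C^{s-2}$. Assumption 2 gives
$$J\to\infty,\quad J^{P+3}\le n,\quad J^{2-2s}=o(r_n),\quad J^2/n=o(r_n),\quad r_n\le n^{-5/12}.\tag{6}$$

Define Hilbert-space-valued features by $\zeta^0(x)=\tilde x=(x,1)$ and $\zeta^l(x)=\sqrt2\,\sigma\big(g_l(\zeta^{l-1}(x))\big)$. Here $g_l$ is an isonormal Gaussian process, so $\zeta^l(x)$ lies in an $L^2$ space and has norm $|\tilde x|$. By dominated convergence,
$$\partial_p\zeta^l=\sqrt2\;1\{g_l(\zeta^{l-1})>0\}\,g_l(\partial_p\zeta^{l-1}).$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $\langle\zeta^L(x),\zeta^L(x')\rangle$ on $\mathcal X$. We use the norms
$$\|g\|_\lambda^2=\|g\|^2+\lambda\|g\|_{\mathcal H}^2,\qquad \|g\|_{n,\lambda}^2=\|g\|_n^2+\lambda\|g\|_{\mathcal H}^2 .$$

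**Lemma 1.** The space $\mathcal H$ is the Sobolev space $H^a(\mathcal X)$, with an equivalent norm. For $g\in\mathcal H$,
$$\|\nabla g\|\le CJ\|g\|_\lambda,\qquad \|g\|_\infty+J^{-1}\|\nabla g\|_\infty\le CJ^{P/2}\|g\|_\lambda.\tag{7}$$
If $\|g\|_{C^t}\le C$ with $0<t<a$, there is $g_J\in\mathcal H$ with
$$\|g-g_J\|_\infty+\sqrt\lambda\,\|g_J\|_{\mathcal H}\le CJ^{-t},\qquad \|\nabla(g-g_J)\|_\infty\le CJ^{1-t}\ \text{ if }t>1.\tag{8}$$

*Proof.* By [14], the kernel is $|\tilde x||\tilde x'|\,\kappa^{\circ L}(\cos\angle(\tilde x,\tilde x'))$, where
$$\kappa(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)/\pi .$$
We use two published facts about the eigenvalue of $\kappa^{\circ L}$ on spherical harmonics of degree $k$ on $\mathbb S^P$:

- For $L=1$, it is positive and of exact order $(1+k)^{-(P+3)}$ for even $k$, and zero for odd $k\ge3$ [15, Appendix D].
- For $L\ge2$, it is $O((1+k)^{-(P+3)})$ [16, Corollary 2].

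The Taylor coefficients of $\kappa$ are nonnegative and the linear one is $1/2$. Hence $\kappa^{\circ L}-2^{1-L}\kappa$ is a positive semidefinite kernel, and the lower bound for even $k$ holds at every depth. The spherical kernel space therefore lies in $H^a(\mathbb S^P)$ and contains all even functions of that space, with continuous inclusions. The map $x\mapsto\tilde x/|\tilde x|$ is a diffeomorphism from $\mathbb R^P$ onto an open hemisphere. So every function in $H^a(\mathcal X)$, divided by $|\tilde x|$, has an even $H^a$ extension to the sphere. This proves the first claim.

Apply an extension operator that is bounded on both $L^2$ and $H^a$. The Fourier transform of the extension satisfies
$$\int(1+|\xi/J|^{2a})\,|\hat g(\xi)|^2d\xi\le C\|g\|_\lambda^2 .$$
Since $2a-2>P$, Plancherel's identity and Cauchy–Schwarz give $\mathcal H\subset C^1$ and (7).

For (8), extend $g$ to a compactly supported $C^t$ function. Its Littlewood–Paley block at frequency $2^j$ is $O(2^{-jt})$ in both $L^2$ and $L^\infty$. Let $g_J$ be the sum of the blocks with $2^j\le J$, and sum the resulting geometric series. ∎

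Let $nG_{\mathcal W}$ be the Gram matrix of the rows of $\Phi$ and $\dot\Phi$. Let $nG$ be the same matrix built from $\zeta^L$. Index the value block by $0$ and the whole derivative block by $1$, and define
$$A=G_{10}(G_{00}+\lambda)^{-1},\qquad Q=\lambda^{-1}(G_{11}-AG_{01}),\qquad \Sigma=I+G_{00}/\lambda.\tag{9}$$
By the Woodbury identity, the same formulas applied to $G_{\mathcal W}$ give the matrices in (3). They also give the marginal covariance $\Sigma_{\mathcal W}$ of $y$ given $\mathcal W$.

Let $Sg=(g(x_i))_i$ and $D_pg=(\omega(x_{ip})^{1/2}\partial_pg(x_i))_i$, and let $D$ stack the $D_p$. Write $\dagger$ for adjoints with respect to $\|\cdot\|_{n,\lambda}$ and $\|\cdot\|_n$. Then $\|S\|\le1$, $A=DS^\dagger$ and $Q=DD^\dagger$.

**Lemma 2.** With probability tending to one, the design satisfies

- $\|g\|_{n,\lambda}\asymp\|g\|_\lambda$ for all $g\in\mathcal H$;
- $AA^\top\preceq Q$, $\ \|Q\|\le CJ^2$, $\ \operatorname{tr}Q\le CJ^{P+2}$ and $\|Q_{pp}\|_F^2\asymp J^{P+4}$;
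- $\sum_{i\ne j}|x_i-x_j|^{-2}\le Cn^2$.

*Proof.* We use Rudelson's inequality in the form of [17, Theorem 3.1]. If $Y_i$ are i.i.d. vectors with $|Y_i|\le M$ and $\|E\,Y_1\otimes Y_1\|\le1$, then
$$E\Big\|\frac1n\sum_iY_i\otimes Y_i-E\,Y_1\otimes Y_1\Big\|\le CM\sqrt{\log n/n},$$
provided the right side is below one. The bound is dimension-free, so it extends to separable Hilbert spaces.

Apply it in $(\mathcal H,\|\cdot\|_\lambda)$ to the representers of $g\mapsto g(x_i)$ and of $g\mapsto cJ^{-1}(D_pg)_i$. By (7), $M^2\le CJ^P$, and $J^P\log n/n\to0$. Thus, uniformly in $g$,
$$\big|\|g\|_n^2-\|g\|^2\big|+J^{-2}|\psi_p(g)-\Psi_p(g)|=o_P(1)\,\|g\|_\lambda^2 .$$
This gives the norm equivalence and $\|D\|\le CJ$. Also $AA^\top=DS^\dagger SD^\dagger\preceq Q$. By (7), each diagonal entry of $Q$ is at most $CJ^{P+2}/n$. This bounds the trace, and then $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q\le CJ^{P+4}$.

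For the lower bound, place $cJ^P$ disjoint translates of a smooth bump of width $1/J$ in the region where $\omega(x_p)\ge c$. On their span, $\|g\|_{H^k}\le CJ^k\|g\|$ for integers $k$, so $\|g\|_\lambda\le C\|g\|$ by interpolation. Moreover $\Psi_p(g)\ge cJ^2\|g\|^2$ there. Hence $D_p$ has at least $cJ^P$ singular values above $cJ$.

The last claim is the law of large numbers for U-statistics, since $E|x_1-x_2|^{-2}<\infty$ for $P\ge3$. ∎

From now on we work on this design event.

**Lemma 3.** Let $\mu=Af_0$. For large $n$ we have $|\Sigma^{-1}f_0|\le n^{1/4}$. Moreover,
$$\|\mu_p\|_n^2=\psi_p(f_0)+o_P(r_n),$$
$$\|A_p^\top\mu_p-h_p\|_n=o_P(1),\qquad \langle\mu_p,Q_{pq}\mu_q\rangle_n=\langle h_p,h_q\rangle+o_P(1).$$

*Proof.* Let $\bar f=S^\dagger f_0$. It minimizes $\|g-f_0\|_n^2+\lambda\|g\|_{\mathcal H}^2$, and $\mu=D\bar f$. Let $f_\lambda$ minimize the same criterion with $\|\cdot\|$ in place of $\|\cdot\|_n$. Put $b=\bar f-f_0$.

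Compare both minimizers with the approximant $f_{0,J}$ of (8). This gives
$$\|b\|_n+\sqrt\lambda\|\bar f\|_{\mathcal H}+\|f_\lambda-f_0\|+\sqrt\lambda\|f_\lambda\|_{\mathcal H}\le CJ^{-s}.$$
Applying $\|D\|\le CJ$ to $\bar f-f_{0,J}$, and (7) to $f_\lambda-f_{0,J}$, gives
$$\psi_p(b)+\|\nabla(f_\lambda-f_0)\|^2\le CJ^{2-2s}.$$
On the design, $\Sigma^{-1}f_0=-b$. Since $nJ^{-2s}=o(J^{P/2})$ and $J^P\le n$, the first claim follows.

Write $h=h_p$, and define
$$\ell(g)=\langle\omega\,\partial_pf_0,\partial_pg\rangle_n-\langle h,g\rangle_n .$$
By (1), this is an average of independent mean-zero functionals. Taking second moments in the dual Hilbert space and using (7),
$$\sup_{\|g\|_\lambda\le1}|\ell(g)|=O_P\big(J^{P/2+1}n^{-1/2}\big).\tag{10}$$
Now decompose the bias:
$$\psi_p(\bar f)-\psi_p(f_0)=\psi_p(b)+2\langle h,b\rangle_n+2\ell(f_\lambda-f_0)+2\ell(\bar f-f_\lambda).$$

*First two terms.* The first is $O(J^{2-2s})$. For the second, the normal equation for $\bar f$ and (8) with $t=s-2$ give
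$$\langle h,b\rangle_n=\langle h-h_J,b\rangle_n-\lambda\langle h_J,\bar f\rangle_{\mathcal H}=O(J^{2-2s}).$$
Both are $o(r_n)$ by (6).

*Third term.* The function $f_\lambda-f_0$ is deterministic. So this term has mean zero and variance $O(J^{2-2s}/n)=o(r_n^2)$.

*Fourth term.* Subtracting the two normal equations gives, for $g\in\mathcal H$,
$$\langle\bar f-f_\lambda,g\rangle_{n,\lambda}=\langle f_0-f_\lambda,g\rangle_n-\langle f_0-f_\lambda,g\rangle .$$
The second-moment argument used for (10) yields $\|\bar f-f_\lambda\|_\lambda=O_P(J^{P/2-s}n^{-1/2})$. By (10), the fourth term is $O_P(J^{P+1-s}/n)$. This is $o_P(r_n)$ because $s>P/2-1$.

It remains to prove the last two claims. For $g\in\mathcal H$,
$$\langle D_p^\dagger\mu_p-h_J,g\rangle_{n,\lambda}=\langle D_pb,D_pg\rangle_n+\ell(g)+\langle h-h_J,g\rangle_n-\lambda\langle h_J,g\rangle_{\mathcal H}.$$
Hence
$$\|D_p^\dagger\mu_p-h_J\|_{n,\lambda}=O_P\big(J^{2-s}+J^{P/2+1}n^{-1/2}\big)=o_P(1).$$
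We have $A_p^\top\mu_p=SD_p^\dagger\mu_p$ and $\langle\mu_p,Q_{pq}\mu_q\rangle_n=\langle D_p^\dagger\mu_p,D_q^\dagger\mu_q\rangle_{n,\lambda}$. The claims follow from (8) and the law of large numbers. ∎

## Appendix C. The Posterior of the Hidden Weights

Condition on a design satisfying Lemma 2, and put $d(\mathcal W)=\|G_{\mathcal W}-G\|_F$.

**Lemma 4.** For $0<\delta\le c$, we have $\Pi(d>\delta)\le Cn^2e^{-cK\delta^2}$.

*Proof.* Fix design points $x,x'$ and a layer $l$. Write $z=z^l(x)$ and $z'=z^l(x')$, with unit vectors $\bar z,\bar z'$ and angle $\theta$. All features are nonnegative, so $\theta\in[0,\pi/2]$. Let $u$ be $z$ or one of its partial derivatives, and choose $u'$ likewise for $z'$.

The corresponding inner product in layer $l+1$ is the average, over the $K$ rows $w$ of $W_{l+1}$, of
$$2\cdot1\{w^\top z>0,\ w^\top z'>0\}\,(w^\top u)(w^\top u').$$
Polar coordinates in the plane of $z,z'$ give its conditional mean (the identity is also used in [18]):
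$$T=\Big(1-\frac\theta\pi\Big)\langle u,u'\rangle+\frac1\pi\Big[\sin\theta\,\langle u,\bar z\rangle\langle u',\bar z'\rangle+\frac{\nu\nu'}{\sin\theta}\Big].\tag{11}$$
Here $\nu=\langle u,\bar z'-\bar z\cos\theta\rangle$ and $\nu'=\langle u',\bar z-\bar z'\cos\theta\rangle$. They satisfy $|\nu|\le|u|\sin\theta$ and $|\nu'|\le|u'|\sin\theta$, and the last fraction is zero at $\theta=0$.

If $x=x'$, then $T=\langle u,u'\rangle$. If $u'=z'$, then
$$T=\langle u,z'\rangle+\frac{|z'|}\pi\big[(\sin\theta-\theta\cos\theta)\langle u,\bar z\rangle-\theta\nu\big].\tag{12}$$

The limiting features $\zeta^l$ obey (11) exactly. Denote their angle by $\theta_*$. Since $1-\kappa(t)\ge(1-t)/2$ on $[0,1]$, we have $\theta_*\ge c|x-x'|$ in every layer.

We claim by induction on $l$ that, outside the stated probability,

- inner products of two derivatives at distinct points are within $C_l\delta/|x-x'|$ of their limits;
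- all other inner products are within $C_l\delta$ of their limits.

There is no error at $l=0$. Assume the claim at layer $l$. For small $\delta$, all vectors have bounded norm and $|z|,|z'|\ge1/2$. The quantities $\cos\theta$, $\nu$, $\nu'$, $\langle u,\bar z\rangle$ and $\langle u',\bar z'\rangle$ involve only inner products of the second kind, so their errors are $O(\delta)$. In particular,
$$|\theta-\theta_*|\le C\delta/\max(\theta,\theta_*).$$
Since $|\nu|\le C\theta$, both $\theta\nu$ and $\sin\theta-\theta\cos\theta$ have error $O(\delta)$. So (12) has error $O(\delta)$.

The function $\nu\nu'/\sin\theta$ is Lipschitz in $(\nu,\nu',\sin\theta)$ on the cone $|\nu|,|\nu'|\le C\sin\theta$. So (11) has error $O(\delta/|x-x'|)$.

The summands are conditionally independent with bounded sub-exponential norm. By Bernstein's inequality, each average is within $\delta$ of its conditional mean except with probability $2e^{-cK\delta^2}$. A union bound over $O(n^2)$ inner products completes the induction.

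Finally, by Lemma 2,
$$d^2\le C\delta^2n^{-2}\Big(n+\sum_{i\ne j}|x_i-x_j|^{-2}\Big)\le C\delta^2 .$$
Rescaling $\delta$ proves the lemma. ∎

**Lemma 5.** Let $\delta_0=M\sqrt{\log n/K}$ for a sufficiently large constant $M$. Then $\Pi_n(d>\delta_0)=o_P(1)$.

*Proof.* The posterior of $\mathcal W$ is proportional to $R\,d\Pi$, where $R$ is the ratio of the $N(0,\Sigma_{\mathcal W})$ and $N(0,\Sigma)$ densities at $y$. Put $t=d/\lambda$ and
$$\Delta=\Sigma^{-1}-\Sigma_{\mathcal W}^{-1}=\Sigma_{\mathcal W}^{-1}(\Sigma_{\mathcal W}-\Sigma)\Sigma^{-1}.$$
Both covariances dominate $I$. Hence $\|\Delta\|_F\le t$, and their log determinants differ by at most $t\sqrt n$. Therefore
$$|2\log R-y^\top\Delta y|\le t\sqrt n .$$

Lemma 3 gives $|\Delta f_0|\le tn^{1/4}$ and $|f_0^\top\Delta f_0|\le t(1+t)\sqrt n$. Write $E_e$ for expectation over the noise. For $t\le1/2$,
$$E_e\exp\big(\tfrac12e^\top\Delta e+f_0^\top\Delta e\big)=\det(I-\Delta)^{-1/2}\exp\big(\tfrac12f_0^\top\Delta(I-\Delta)^{-1}\Delta f_0\big).$$
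The absolute eigenvalues of $\Delta$ sum to at most $t\sqrt n$. So for $t\le1/2$,
$$E_eR\le e^{Ct\sqrt n},\qquad E_e|\log R|\le Ct\sqrt n .$$

Assumption 2 implies $\sqrt n\,\delta_0/\lambda\to0$. Jensen's inequality on $\{d\le\delta_0\}$ and Lemma 4 then give
$$\int R\,d\Pi\ge1-o_P(1).\tag{13}$$

For $j\ge0$, consider the shell $2^j\delta_0<d\le\min(2^{j+1}\delta_0,\lambda/2)$. Its contribution to $E_e\int R\,d\Pi$ is at most
$$Cn^2\exp\big(-cM^24^j\log n+2^j\big).$$
These bounds sum to $o(1)$ when $M$ is large.

It remains to treat $d>\lambda/2$. For every $\mathcal W$,
$$2\log R\le|y|^2+\log\det\Sigma\le|y|^2+\operatorname{tr}G_{00}/\lambda .$$
With probability tending to one, the right side is at most $Cn$. The prior mass of this region is at most $Cn^2e^{-cK\lambda^2}$, and $K\lambda^2\gg n$. So its contribution also vanishes. ∎

## Appendix D. Proofs of Theorems 1–3

**Lemma 6.** Let $Z\sim N(m,T)$ in $\mathbb R^{nP}$. The variables $\|Z_p\|_n^2$ have means $\|m_p\|_n^2+\operatorname{tr}T_{pp}/n$ and covariance
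$$\mathcal V(m,T)_{pq}=\frac4n\langle m_p,T_{pq}m_q\rangle_n+\frac2{n^2}\|T_{pq}\|_F^2 .$$
Suppose $\mathcal V(m,T)_{pp}=O(v_p^2)$ and $\|T\|=o(nv_p)$ for all $p$. After centering and division by $v_p$, their joint law is $\approx$ the centered normal law with the same covariance.

*Proof.* The moments are the standard Gaussian formulas. A fixed linear combination of the normalized variables has the form $\sum_j[a_j\xi_j+b_j(\xi_j^2-1)]$, with $\xi_j$ independent standard normal. Its variance $\sum_j(a_j^2+2b_j^2)$ is bounded, and $\max_j|b_j|\to0$. Its log characteristic function at $1$ is
$$\sum_j\Big[-\frac{a_j^2}{2(1-2ib_j)}-ib_j-\frac12\log(1-2ib_j)\Big]=-\frac12\sum_j(a_j^2+2b_j^2)+o(1).$$
Apply Lévy's continuity theorem along subsequences on which the covariance converges. ∎

Define
$$\hat\psi_p=\|A_py\|_n^2-\|A_p\|_F^2/n,\qquad U=\mathcal V(\mu,AA^\top),\qquad V=E_e\mathcal V(Ay,Q),\qquad v_p^2=V_{pp}.$$
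Let $\bar U$ and $\bar V$ have entries $U_{pq}/(v_pv_q)$ and $V_{pq}/(v_pv_q)$.

**Step 1: The two covariances.** We have
$$V_{pq}=\frac4n\langle\mu_p,Q_{pq}\mu_q\rangle_n+\frac4{n^2}\operatorname{tr}(A_p^\top Q_{pq}A_q)+\frac2{n^2}\|Q_{pq}\|_F^2.\tag{14}$$
By Lemma 3, the first term is $((V_0)_{pq}+o_P(1))/n$. By Lemma 2, the other two are $O(r_n^2)$. For $p=q$, all three are nonnegative and the last is at least $cr_n^2$. Thus
$$cr_n\le v_p=O_P(n^{-1/2}+r_n).$$

For $t\in\mathbb R^P$, let $\Omega$ be the diagonal matrix equal to $t_pI$ on block $p$. Then
$$t^\top\mathcal V(m,T)\,t=\frac4{n^2}|T^{1/2}\Omega m|^2+\frac2{n^2}\operatorname{tr}(\Omega T\Omega T).$$
This is increasing in $T\succeq0$ and convex in $m$. Since $AA^\top\preceq Q$, it follows that $U\preceq V$.

Now take $|t_p|\le1/v_p$ and $X=4n^{-2}|Q^{1/2}\Omega Ay|^2$. Then $E_eX=O(1)$, and
$$\operatorname{Var}_eX\le16\,n^{-2}\|Q^{1/2}\Omega A\|^2\,E_eX=O(J^{-P}).$$
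By polarization, $\mathcal V(Ay,Q)_{pq}=V_{pq}+o_P(v_pv_q)$.

**Step 2: The posterior law.** Let $d(\mathcal W)\le\delta_0$ and $F=G_{\mathcal W}-G$. From (9),
$$A_{\mathcal W}-A=(F_{10}-AF_{00})\big((G_{\mathcal W})_{00}+\lambda\big)^{-1},$$
$$\lambda(Q_{\mathcal W}-Q)=F_{11}-A_{\mathcal W}F_{01}-F_{10}A^\top+A_{\mathcal W}F_{00}A^\top .$$
We have $\|A\|\le CJ$, and $J\delta_0/\lambda=o(r_n)$ by Assumption 2. Therefore
$$\|A_{\mathcal W}-A\|_F=o(r_n),\qquad\|Q_{\mathcal W}-Q\|_F=o(Jr_n).$$
Lemmas 2 and 3 also give $\|A\|_F^2\le Cn$, $\|Q\|_F\le Cnr_n$ and $\|y\|_n+\|Ay\|_n=O_P(1)$.

By (3) and (4), the conditional posterior mean of $\psi_p^c$ is
$$\|(A_{\mathcal W})_py\|_n^2-\|(A_{\mathcal W})_p\|_F^2/n=\hat\psi_p+o_P(r_n).$$
Using $J^2/n=o(r_n)$, the conditional covariance is
$$\mathcal V(A_{\mathcal W}y,Q_{\mathcal W})=\mathcal V(Ay,Q)+o_P(r_n^2).$$
Both errors are uniform over $\{d\le\delta_0\}$, and on that set $\|Q_{\mathcal W}\|\le CJ^2=o(nr_n)$. Apply Lemma 6 conditionally on $\mathcal W$, and integrate using Lemma 5. This gives
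$$\Pi_n\Big(\big((\psi_p^c-\hat\psi_p)/v_p\big)_p\in\cdot\,\Big)\approx N(0,\bar V).\tag{15}$$

On the same set,
$$\eta_p\ge\frac{\|(Q_{\mathcal W})_{pp}\|_F^2}{n\|Q_{\mathcal W}\|}\ge\frac{cJ^{P+2}}n\gg n^{-1/3},$$
because $4s+P<3(P+2)$. This is the bound quoted after Theorem 2.

**Step 3: The sampling law.** Given the design, $Ay\sim N(\mu,AA^\top)$. By Lemma 3, $\hat\psi_p$ has conditional mean $\psi_p(f_0)+o_P(v_p)$. Lemma 6 gives
$$P_0\Big(\big((\hat\psi_p-\psi_p(f_0))/v_p\big)_p\in\cdot\ \Big|\ x_1,\dots,x_n\Big)\approx N(0,\bar U).\tag{16}$$
Theorem 1 follows from (15), (16) and $\psi_p(f_0)-\Psi_p(f_0)=O_P(n^{-1/2})$.

**Step 4: Coverage.** By (15), the endpoints of $\mathcal C_p$ are $\hat\psi_p\pm(z_\alpha+o_P(1))v_p$. Since $\bar U_{pp}\le1$, (16) proves Theorem 2(a).

Let $q(\bar V)$ be the $1-\alpha$ quantile of $\max_p|Z_p|$ for $Z\sim N(0,\bar V)$. This maximum has a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence $q$ is continuous on the compact set of correlation matrices. By (15), the sides of $\mathcal R$ have endpoints $\hat\psi_p\pm(q(\bar V)+o_P(1))v_p$.

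Since $\bar U\preceq\bar V$, Anderson's inequality shows that $N(0,\bar U)$ gives every centered cube at least as much mass as $N(0,\bar V)$ does. With (16), this proves Theorem 3(a) and the error bound in Theorem 3(b).

**Step 5: The root-$n$ limit.** If $J^{P+4}=o(n)$, then $nr_n^2\to0$. Lemma 3 and (14) give $nV=V_0+o_P(1)$, and likewise $nU=V_0+o_P(1)$. So (15) yields the stated posterior limits. Also,
$$\hat\psi_p=\|\mu_p\|_n^2+2\langle A_p^\top\mu_p,e\rangle_n+\big(|A_pe|^2-\|A_p\|_F^2\big)/n .$$
The last term is $O_P(r_n)$. Since $A_p^\top\mu_p$ depends only on the design and $f_0$, Lemma 3 gives the expansion in (5).

By (1), $\Psi_p(f_0)=\langle h_p,f_0\rangle\le C\|h_p\|$. So the limiting variances are bounded below when the importances are, and the coverage is then asymptotically exact.

If $J^{P+4}\ne o(n)$, then along a subsequence (14) gives $nv_p^2\ge4\|h_p\|^2+c-o_P(1)$. By (15), the posterior interquartile range is then too large for (5), whatever the center. This proves Theorems 2(b) and 3(c).

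**Step 6: Zero and small importance.** The first terms of $U_{pp}$ and $V_{pp}$ are at most
$$CJ^2\|\mu_p\|_n^2/n\le Cr_n\big(\psi_p(f_0)+o_P(r_n)\big).$$
If $\Psi_p(f_0)=0$, they are $o_P(r_n^2)$, so $v_p\asymp r_n$. Put $\chi=\|A_pA_p^\top\|_F^2/n^2$. Then $U_{pp}=2\chi+o_P(r_n^2)$, while (14) and $A_pA_p^\top\preceq Q_{pp}$ give $V_{pp}\ge6\chi$. Hence $\bar U_{pp}\le1/3+o_P(1)$, which gives the bound in Theorem 2(c).

If $\Psi_p(f_0)\gg r_n$, then $\psi_p(f_0)/\Psi_p(f_0)\to1$ in probability, because $\operatorname{Var}\psi_p(f_0)\le C\Psi_p(f_0)/n$. The display above gives $v_p=o_P(\Psi_p(f_0))$. So $\mathcal C_p$ and the $p$th side of $\mathcal R$ lie in $(0,\infty)$ with probability tending to one. This completes Theorems 2 and 3. ∎

## Appendix E. Proofs of the Remaining Results

**Proof of Proposition 1.** Let $m=n^{2/(4s+P)}$, so that $m^P\le n$. Take of order $m^P$ smooth bumps $g_j(x)=\epsilon m^{-s}g(m(x-t_j))$ with disjoint interior supports, in the region where $\omega(x_p)\ge c$. For small $\epsilon$, every signed sum $f=\sum_j\pm g_j$ lies in $\mathcal F^s$. Each satisfies
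$$\Psi_p(f)\asymp m^{2-2s}=r_n^*,\qquad \psi_p(f)/\Psi_p(f)\to1\text{ in probability},\qquad \|H_pf\|_\infty\le Cm^{2-s}\to0 .$$

Given the design, the $\chi^2$ divergence of the uniform mixture over signs from the law at $f_0=0$ is
$$\prod_j\cosh\big(n\|g_j\|_n^2\big)-1\le e^{X/2}-1,\qquad X=\sum_jn^2\|g_j\|_n^4 .$$
The conditional total variation distance is therefore at most $\sqrt X$. Moreover,
$$EX\le C\epsilon^4m^{-4s}(n+n^2m^{-P})\le C\epsilon^4 .$$
Choose $\epsilon$ so that $E\sqrt X\le1/2$. This proves the testing bound. An estimator with error $o_P(r_n^*)$ on these alternatives and at zero would give a consistent test, so none exists. ∎

**Proof of Corollary 1.** Since $P\ge3$, we may lower $s$ below $(P+3)/2$ while keeping it above the stated threshold. Assumptions 1 and 2 then hold, and $J^{P+4}=o(n)$, so Theorem 2(b) applies.

For the converse, use the alternatives of Proposition 1 with smoothness $2+P/4$. For small $\epsilon$ they lie in $\mathcal F^s$, and their importance is of order $n^{-1/2}$. Since $H_pf\to0$ on them, the expansion in (5) would give error $o_P(n^{-1/2})$ there and at zero. This contradicts the testing bound. ∎

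**Proof of Proposition 2.** Let $\pi_n=P^{-1}e^{-n/\log n}$. Let $Z_{\mathcal I}$ be the marginal likelihood of model $\mathcal I$ divided by the likelihood at $f_0$. The posterior odds of $\mathcal I$ against $\mathcal I_0$ are $\pi_n^{|\mathcal I|-d}Z_{\mathcal I}/Z_{\mathcal I_0}$.

Apply (13) and Lemma 3 in dimension $d$. Using $\Sigma^{-1}\preceq I$ and $\log\det\Sigma\le CJ^{d+3}$,
$$2\log Z_{\mathcal I_0}\ge|e|^2-y^\top\Sigma^{-1}y-\log\det\Sigma-o_P(1)\ge-O_P(n^{3/4}+J^{d+3})=-o_P(n/\log n).$$
We have $E_0Z_{\mathcal I}=1$, and the weights $\pi_n^{|\mathcal I|-d}$ of the strict supersets of $\mathcal I_0$ sum to at most $2e^{-n/\log n}$. By Markov's inequality, their posterior mass vanishes.

For the other models, use the statistic $n^{-1}\sum_i\exp\big(-(y_i-f_0(x_i))^2/2\big)$. Under a regression function $f$, its mean is $2^{-1/2}E\,e^{-(f-f_0)^2/4}$. If $f$ ignores some $p\in\mathcal I_0$, then
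$$E\big[1-e^{-(f-f_0)^2/4}\big]\ge c\,E\inf_{t\in\mathbb R}\int_0^1\big(1-e^{-(t-f_0(x))^2/4}\big)\,dx_p .$$
The right side is a positive constant, because $f_0$ is continuous and depends on $x_p$. Hoeffding's inequality gives one test of $f_0$ against all such $f$, with both errors at most $e^{-cn}$.

The weights of these models sum to at most $2\pi_n^{-d}=e^{o(n)}$. On the acceptance event, their weighted marginal likelihoods therefore have total expectation $e^{-cn+o(n)}$. Their posterior mass vanishes too. The remaining claims follow from Corollary 1 in dimension $d$. ∎

**Proof of Proposition 3.** With a flat prior, $Q_{\mathcal W}=A_{\mathcal W}A_{\mathcal W}^\top$ and $\|A_pf_0\|_n^2=\psi_p(f_0)$. Apply Lemma 6 to block $p$ with $v_p=n^{-1/2}$, once with mean $A_py$ and once with mean $A_pf_0$. In the first case use
$$\|\mathbf Hy\|_n^2=\|\mathbf Hf_0\|_n^2+\operatorname{tr}(\mathbf H^2)/n+O_P(n^{-1/2}).$$
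Finally, $\operatorname{tr}(\mathbf H^2)\le K\|\mathbf H\|^2$. ∎

**Proof of Proposition 4.** Call a unit *dead* if its pre-activation is nonpositive on $[0,1]$, and *linear* if it is nonnegative there. By symmetry, each event has prior probability $3/8$. Such units were used in [19] to bound marginal likelihoods.

*Marginal likelihood.* Suppose every unit is dead or linear. Given the hidden weights, $(f(x_i))_i$ is then centered Gaussian with a covariance $T$ of rank at most two. The integrated likelihood ratio against $f_0=0$ is at least $\det(I+T)^{-1/2}\ge(1+\operatorname{tr}T)^{-1}$. By Jensen's inequality, the full marginal likelihood ratio satisfies
$$Z\ge(3/4)^K(1+CnK)^{-1}.\tag{17}$$

*Contraction.* Outside prior mass $e^{-n}$, all weights are bounded by $n$. These networks have an $n^{-2}$-net in the supremum norm of size $n^{CK}$. By a Gaussian union bound, with probability tending to one they all satisfy
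$$\sum_ie_if(x_i)\le C\sqrt{nK\log n}\,\|f\|_n+1 .$$
Their log-likelihood ratio is thus at most $-n\|f\|_n^2/4$ once $n\|f\|_n^2\ge C'K\log n$. Together with (17), this proves the contraction claim.

*Many units are dead.* Let $N_0$ be the number of dead units. For small $\epsilon>0$, Chernoff's bound gives $\Pi(N_0\le\epsilon K)\le0.7^K$, since $5/8<0.7$. The likelihood ratio has mean one and $0.7<3/4$. So (17) gives $E_0\Pi_n(N_0\le\epsilon K)\to0$.

*Some unit bends near the boundary.* Put $\delta=n^{-1/3}$. Call a unit $\phi(x)=\sigma(wx+b)$ an *edge unit* if $w\in[1/2,1]$ and $w+b\in[\delta,2\delta]$. This has prior probability at least $c\delta$. An edge unit is bounded by $2\delta$, is supported in $[1-4\delta,1]$, and has slope at least $1/2$ on $(1-\delta,1]$. With probability tending to one, all edge units therefore satisfy
$$\sum_i\phi(x_i)^2\le C,\qquad\psi_1(\phi)\ge c\delta .$$

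Condition on all weights outside unit $k$, and let $u_i$ be the residuals without that unit. Compared with a dead unit, an edge unit multiplies the likelihood, after integration over $\beta_k$, by
$$E_{\beta_k}\exp\Big(\beta_k\sum_i\phi(x_i)u_i-\tfrac12\beta_k^2\sum_i\phi(x_i)^2\Big)\ge\Big(1+\sum_i\phi(x_i)^2\Big)^{-1/2}\ge c .$$
Let $N_1$ be the number of edge units. It follows that
$$\Pi_n(N_1=1,\ k\text{ is an edge unit})\ge c\delta\;\Pi_n(N_1=0,\ k\text{ is dead}).$$
Summing over $k$ gives
$$\Pi_n(N_1=0,\ N_0>\epsilon K)\le C/(K\delta)\to0 .$$
Hence $\Pi_n(N_1\ge1)\to1$ in probability.

*Anti-concentration.* Given the hidden weights, choose the first edge unit $k$ and condition on all other output weights. Then $\beta_k$ is Gaussian with variance at least $c$. The importance $\psi_1(f)$ is a quadratic in $\beta_k$ with leading coefficient at least $c\delta$. The set of $\beta_k$ with $|\psi_1(f)-c_n|\le t_n$ therefore has length at most $C\sqrt{t_n/\delta}$. Its conditional probability tends to zero. ∎
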